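# The Optimal Cost of Distribution Matching after Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance weights let a stochastic gradient method train for a test distribution that is known in advance. Gutierrez, Li, Challu and Dubrawski use them to extend their double adaptive method DASGrad to distribution matching and multitask learning. We determine how far this extension can go when one training run must serve every test distribution.

Consider $K$ convex Lipschitz losses on a Euclidean ball, with $N$ gradient queries made before the test mixture is announced and $T$ after. For $N>e^K$, the minimax error is
$$\min\{(T+1)^{-1/2},\ K^{-1/2}N^{-2/(K+3)}\}$$
up to universal constants. We also find the rate for every smaller $N$, and for smooth losses. The lower bound covers all randomized methods, and shows that exponentially many reweightings of the same data can each need their own full run. The matching algorithm improves the number of models given by polytope approximation by a factor $(cK)^{(K-1)/4}$.

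## 1 Introduction and Motivation

Stochastic gradient methods can adapt their geometry to past gradients [7] and their sampling probabilities to the training examples [21]. Gutierrez et al. [11] combine both in DASGrad. They observe that its importance weights can make the gradients unbiased for a test distribution in place of the training distribution. They demonstrate this under a shift of label frequencies, and propose one set of weights per task for multitask learning.

These weights must be known during training, because they determine where later gradients are evaluated. Each new test distribution therefore calls for a new trajectory. This seems wasteful: all tasks mix the same losses, and DASGrad already computes every training gradient whenever it refreshes its probabilities. We ask how much of this work a better method could share.

Earlier work mainly counts the models needed to serve all mixtures of $K$ losses. Mansour et al. [13] train one model for each point of a net of the simplex. Giesen et al. [10] show that $\Theta(\varepsilon^{-1/2})$ solutions are the right number for one parameter, and Blechschmidt et al. [2] study several parameters. The polytope approximations of Dudley [8] and Bronshtein and Ivanov [4], as sharpened by Naszódi, Nazarov and Ryabogin [14], give $(C/\varepsilon)^{(K-1)/2}$ models. Ararat et al. [1] obtain this exponent for the iterations of a vector optimization algorithm. Wegel et al. [19] study the sample complexity of learning such trade-offs.

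A lower bound on the number of models does not bound the number of gradients. A method may use warm starts, interpolate, or output points that it never queried. The classical oracle lower bounds [15, 20] concern a single objective.

We determine the oracle complexity of the whole family of mixtures. To our knowledge, this is the first lower bound that multiplies the number of targets by the cost of solving one. It is also the first upper bound we know of with the optimal dependence on $K$.

## 2 Gradient Methods for Distribution Matching

**Notation.** We write $[K]=\{1,\dots,K\}$ and $\Delta_K$ for the probability simplex, with $K\ge2$. Unmarked norms are Euclidean, and $\Theta$ is the unit ball of $\mathbb R^d$. The letters $c,C$ denote positive universal constants that may change between occurrences. The symbol $\asymp$ means equality up to such constants.

**Optimization Framework.** An instance consists of convex differentiable functions $f_1,\dots,f_K$ with $\|\nabla f_k\|\le1$ on $\Theta$. Here $f_k$ may be the risk on one label, one domain or one example. A *target* is a vector $q\in\Delta_K$, and its risk is $f_q=\sum_kq_kf_k$. The *error* of $\theta$ for $q$ is $f_q(\theta)-\min_\Theta f_q$.

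We call this the Lipschitz class. In the smooth class, each $\nabla f_k$ is also $1$-Lipschitz on $\Theta$. One target can be solved to error $\varepsilon$ with $O(\varepsilon^{-a})$ gradients, where
$$a=2\ \text{ for the Lipschitz class},\qquad a=\tfrac12\ \text{ for the smooth class}.$$
Our theorems apply to both classes.

**General Gradient Method.** A *query* at $\theta\in\Theta$ returns the values and gradients of all $K$ losses. Methods may be adaptive and randomized, and computation between queries is free.

> **Algorithm 1: General Distribution Matching Method**
>
> 1. Make at most $N$ queries.
> 2. Receive the target $q$.
> 3. Make at most $T$ further queries and output a point of $\Theta$.

Let $\mathcal E_a(K,N,T)$ be the minimax expected error of such methods. The worst case is over instances and targets, and we take the supremum over $d$.

**Double Adaptive Methods.** Give every training example with label $k$ the loss $f_k$. A step of DASGrad, or a complete refresh of its probabilities, then costs at most one query. Algorithm 1 thus includes every choice of moments, probabilities and weights, with any number of interacting trajectories.

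## 3 Convergence Analysis

The proofs are in the Appendix. For $N\ge2$ and $a\in\{0,\frac12,2\}$, define
$$
\psi_a(K,N)=\begin{cases}\min\left\{1,\sqrt{\dfrac{\log(1+K/\log N)}{\log N}}\right\},&N\le e^K,\\[3mm]
K^{-1/2}N^{-2/(K-1+2a)},&N>e^K.\end{cases}
$$
The value $a=0$ is used for counting models.

### 3.1 Lower Bound for All Gradient Methods

**Theorem 1.** *For every $M\ge2$ there are targets $q^1,\dots,q^M\in\Delta_K$ with the following property. Let $L\ge1$ be an integer, and let the target be drawn uniformly from this list. In a dimension $d=K+O(L^3\log(ML))$, every method with $N\le ML/4$ and $T\le L/4$ has expected error at least*
$$c\min\{\psi_0(K,M),\,L^{-1/a}\}$$
*on some instance. The method may know the list in advance.*

**Corollary 1.1.** *If $\varepsilon\le c\,\psi_0(K,M)$, then reaching expected error $\varepsilon$ on each of these $M$ tasks requires at least $cM\varepsilon^{-a}$ queries. Training the tasks separately is therefore optimal up to a universal constant.*

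### 3.2 Convergence of a Single Shared Run

**Theorem 2.** *There are deterministic methods that compute a list of models, with their losses, before the target is announced, and satisfy the following bounds.*

*(i) If $K\varepsilon^2\le1$, then $B=(C/(K\varepsilon^2))^{(K-1)/4}$ models and $B\varepsilon^{-a}$ queries suffice for every target to have a model of error at most $5\varepsilon$.*

*(ii) For every integer $m\ge1$, at most $(C(1+K/m))^{2m}$ models and queries suffice for every target to have a model of error at most $4/\sqrt m$.*

*Both query counts remain valid if each query is charged $K$ units.*

**Corollary 2.1.** *Suppose that a list of $M\ge2$ models is chosen with full knowledge of the instance, and each target uses its best model. The optimal worst-case error is of order $\psi_0(K,M)$.*

### 3.3 The Optimal Rate

**Theorem 3.** *For all $K\ge2$, $N\ge2$ and $T\ge0$,*
$$\mathcal E_a(K,N,T)\asymp\min\{(T+1)^{-1/a},\ \psi_a(K,N)\}.$$

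**Corollary 3.1.** *If $K\varepsilon^2\le c$ and $T\le c\varepsilon^{-a}$, the least $N$ that achieves error $\varepsilon$ satisfies*
$$\left(\frac{c}{K\varepsilon^2}\right)^{(K-1)/4}\varepsilon^{-a}\ \le\ N\ \le\ \left(\frac{C}{K\varepsilon^2}\right)^{(K-1)/4}\varepsilon^{-a}.$$

For fixed $K$, the cost is of order $\varepsilon^{-(K+3)/2}$ for Lipschitz losses and $\varepsilon^{-K/2}$ for smooth losses. Below the lower threshold, training in advance saves at most a constant factor of the worst-case cost of training from scratch.

## 4 Implementation of the Shared Run

We describe the method of Theorem 2(i). Rounding a weight produces a first-order error. We instead replace $q_kf_k$ by a convex function of $f_k$ whose slope passes through $q_k$. Rounding the position of that function produces only a second-order error. This is the idea behind the approximations in [4, 8].

The suitable position depends on the value of $f_k$ at the optimum. Our additional step is to locate these values by solving coarser problems, from heavy weights to light ones. This step gives the factor $K^{-1/2}$ in Theorem 3.

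**Solver.** For a finitely supported distribution $\pi$ on $\Theta$, let
$$g^\pi(\theta)=\mathbb E_{x\sim\pi}[g(x)+\langle\nabla g(x),\theta-x\rangle].$$
If $g$ is convex, then $g^\pi$ is an affine minorant of $g$. We use the following standard guarantee. For a convex $G$-Lipschitz function $\Psi$ on $\Theta$, one can find $\hat\theta\in\Theta$ and a distribution $\pi$ on the queried points such that
$$\Psi(\hat\theta)\le\gamma+\min_\Theta\Psi^\pi.\tag{1}$$
This takes $O(1+G^2/\gamma^2)$ queries by the regret bound for gradient descent [22]. If $\nabla\Psi$ is $\beta$-Lipschitz, it takes $O(1+\sqrt{\beta/\gamma})$ queries [16, Theorem 2]. We call this *solving $\Psi$ to accuracy $\gamma$*.

**Types.** Set
$$b=K^{-1/2},\qquad h_j=2^{-j}/K,\qquad \delta_j=\sqrt{\varepsilon b/h_j}=2^{j/2}(K\varepsilon^2)^{1/4}.$$
Let $J\ge0$ be the least integer with $h_J\le\varepsilon b$. Since $K\varepsilon^2\le1$, we have $h_J>\varepsilon b/2$, and so $\delta_j\le\sqrt2$ for $j\le J$.

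Multiply a target by a factor in $[1,2]$ so that a largest coordinate $q_{k_0}$ becomes a multiple of $1/K$. This can only increase errors. Divide the other indices into levels
$$I_0=\{k:q_k\ge h_0\},\qquad I_j=\{k:h_j\le q_k<h_{j-1}\}\quad(1\le j\le J),$$
and *light* indices, for which $q_k<h_J$.

The mesh $h(k)$ is $h_j$ on $I_j$ and $h_J$ on light indices. Put $\mu_k=h(k)\lfloor q_k/h(k)\rfloor$ and $\mu_{k_0}=q_{k_0}$. The *type* of $q$ consists of $k_0$, the levels and $\mu$. A *rounding* is a vector $\nu$ with $\nu_{k_0}=\mu_{k_0}$ and $\nu_k\in\{\mu_k,\mu_k+h(k)\}$ for $k\ne k_0$.

**Objectives.** For $k\in I_j$ and a position $z_k\in\mathbb R$, define a convex increasing function $\phi_k$ by $\phi_k(0)=0$ and
$$\phi_k'(u)=\mu_k+h_j\min\{1,\max\{0,(u-z_k)/b\}\}.$$
With $I_{<j}=\bigcup_{i<j}I_i$, let
$$\Psi_j^\nu(\theta)=\sum_{k\in I_{<j}}\phi_k(f_k(\theta))+\sum_{k\notin I_{<j}}\nu_kf_k(\theta),\qquad 0\le j\le J+1.$$

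> **Algorithm 2: Shared Run**
>
> For each type and each rounding $\nu$, build a tree as follows.
>
> 1. Process the nonempty levels $I_j$ in increasing order. At a node, the positions on $I_{<j}$ are already fixed. Solve $\Psi_j^\nu$ to accuracy $\varepsilon$, obtaining $\pi$. Create a child for each $z\in(b\delta_j\mathbb Z)^{I_j}$ with
> $$\min_{\theta\in\Theta}\sum_{k\in I_j}|z_k-f_k^\pi(\theta)|\le8(j+1)\sqrt K.\tag{2}$$
> 2. At each leaf, and for each rounding $\nu'$, solve $\Psi_{J+1}^{\nu'}+\frac\varepsilon2\|\cdot\|^2$ to accuracy $\varepsilon/K$. Query and store the solution.
>
> When $q$ is announced, output the stored model with the smallest $f_q$.

## 5 Algorithm Comparison

The table compares worst-case errors for Lipschitz losses, with $T=0$ and $N>e^K$.

| Method or bound | Error |
|---|---|
| One run per point of an $\ell_1$ net of targets | $O(N^{-1/(K+1)})$ |
| Polytope approximation with a gradient solver | $O_K(N^{-2/(K+3)})$ |
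| Theorem 2 | $O(K^{-1/2}N^{-2/(K+3)})$ |
| Classical lower bound for one target | $\Omega(N^{-1/2})$ |
| Theorem 3, for every method | $\Omega(K^{-1/2}N^{-2/(K+3)})$ |

For fixed $K$, the exponent of our upper bound is the one that classical approximation gives. The new results are its optimality among all gradient methods and the sharp dependence on $K$.

The label shift experiment in [11] has $K=10$. With ten labels, a known target costs order $\varepsilon^{-2}$ queries, while preparing for all targets costs order $\varepsilon^{-13/2}$ in the worst case. If individual examples may be reweighted, then $K$ is the size of the training set. Any fixed polynomial number of passes then leaves a constant worst-case error.

## 6 Discussion

**Single gradients and regret.** For Lipschitz losses, Theorem 3 also holds if a query returns only one loss and its gradient. The lower bound is inherited, Theorem 2 absorbs the factor $K$, and SGD that samples from $q$ attains the first term.

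Gutierrez et al. measure expected regret on the test distribution. After $N$ preliminary queries, the optimal regret over $T\ge1$ steps is of order $\min\{\sqrt T,\,T\psi_2(K,N)\}$. The lower bound follows by averaging the iterates. For the upper bound, either run SGD or repeat the stored model.

**Other Scenarios.** Our results concern optimization error and query counts. They do not bound arithmetic cost or generalization error. The dimension of the hard instances is polynomial in $K$, $1/\varepsilon$ and $\log N$, and the rate in a fixed dimension may be different. Under strong convexity and further regularity, solution paths can be approximated more efficiently [6]. Our instances do not satisfy those assumptions.

## 7 Conclusion

We have determined, up to universal constants, how well gradients collected in advance can serve a test distribution announced later. In the worst case, no choice of adaptive moments or probabilities improves on separate runs by more than a constant, until the tasks are numerous enough to share models. A single run over a list of the optimal size then serves all of them.

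## Appendix

### A PROOF OF THEOREM 1

We place an independent hard problem in each of $M$ disjoint caps of a paraboloid, and the target selects one cap. Each hard problem is a Nemirovski chain [15] with random directions [20], smoothed as in [12]. Feldman [9] uses disjoint caps for a different purpose. The packing argument below is the standard one for entropy numbers [17], with the norms of the points also recorded.

**Lemma 1.** *There are $q^1,\dots,q^M\in\Delta_K$ and numbers $r\le2$ and $\rho>0$ such that $\|q^j\|\le r/2$, all pairwise distances are at least $\rho$, and $\rho^2/r\ge c\,\psi_0(K,M)$.*

*Proof.* A uniform point of $\Delta_K$ has $\mathbb E\|q\|^2=2/(K+1)$. Hence at least half of the simplex has norm at most $2/\sqrt K$. The simplex has volume $\sqrt K/(K-1)!$, and the unit ball of $\mathbb R^{K-1}$ has volume at most $(C/\sqrt K)^{K-1}$. A maximal $\rho$-separated subset of that half therefore has at least $(c/(\rho\sqrt K))^{K-1}$ points. Taking $r=\min\{2,4/\sqrt K\}$, we obtain $M$ points with
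$$\rho^2/r\ge cK^{-1/2}M^{-2/(K-1)}.\tag{3}$$
This settles the case $M>e^K$.

For $M\le e^K$, put $x=K/\log M$, $m_0=\log M/\log(1+x)$ and $m=\lceil16m_0\rceil$. Then $\psi_0(K,M)\asymp m^{-1/2}$. If $m>K/16$, then (3) again suffices, since $M^{-2/(K-1)}\ge e^{-4}$.

Suppose $m\le K/16$. A random $m$-subset of $[K]$ meets a fixed one in more than $m/2$ elements with probability at most $2^m(m/K)^{m/2}\le(m/K)^{m/4}$. Greedy selection gives at least $(K/m)^{m/4}$ subsets whose intersections have size at most $m/2$. Their uniform distributions satisfy the required bounds with $r=2/\sqrt m$ and $\rho=1/\sqrt m$.

It remains to check that there are enough of them. The number $v=K/m_0=x\log(1+x)$ is at least $256$, so $v/16\ge\sqrt v\ge\sqrt{1+x}$. Since $t\log(K/t)$ increases on $(0,K/e]$,
$$\tfrac m4\log(K/m)\ge4m_0\log(v/16)\ge2\log M.\qquad\square$$

**The instance.** Set
$$\varepsilon=\min\left\{\frac{\rho^2}{25r},\frac{L^{-1/a}}{128}\right\},\quad G=4\varepsilon\sqrt L,\quad\delta=\frac1{32L^{3/2}},\quad\eta=\min\left\{\frac14,\frac\delta{4G}\right\}.$$
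Then $G\le1$ and $GL\delta=\varepsilon/8$. In the smooth case $G\le\delta$, so $\eta=1/4$.

For $j\in[M]$ and $t\in[L]$, draw independent uniform unit vectors $u_{jt}\in\mathbb R^D$, where $D=\lceil C\delta^{-2}\log(ML)\rceil$. We call $u_{j1},\dots,u_{jL}$ chain $j$. For $\theta=(s,y)\in\mathbb R^K\times\mathbb R^D$, define
$$A_{jt}(s,y)=\frac r2\|s\|^2-\frac{\|rs-q^j\|^2}{2r}+\varepsilon-G(\langle u_{jt},y\rangle+t\delta).$$
The quadratic terms cancel, so $A_{jt}$ is affine with gradient $(q^j,-Gu_{jt})$. Let
$$H=\max\left\{\frac r2\|s\|^2,\ \max_{j,t}A_{jt}\right\},\qquad H_\eta(\theta)=\min_{\theta'\in\mathbb R^{K+D}}\left\{H(\theta')+\frac{\|\theta'-\theta\|^2}{2\eta}\right\},$$
and put $f_k(\theta)=(H_\eta(\theta)-s_k)/4$.

The minimizer $\theta'$ is the *proximal point* of $\theta$. The Moreau envelope $H_\eta$ is convex, and its gradient $(\theta-\theta')/\eta$ is $1/\eta$-Lipschitz. This gradient is no longer than any subgradient of $H$ at $\theta$, so its norm is at most $2$ on $\Theta$. The instance thus belongs to the required class for every choice of the vectors.

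**A simulated oracle.** The simulator keeps a revealed prefix of each chain, initially empty. Let $H^\circ$ be the maximum of the paraboloid and the revealed pieces. Given a query, the simulator does the following.

1. It computes the proximal point $\theta^\circ=(s^\circ,y^\circ)$ of the query for $H^\circ$.
2. It selects a $q^j$ nearest to $rs^\circ$ and reveals the next vector of chain $j$, if one remains.
3. It answers using the enlarged maximum in place of $H$.

Run the method against this simulator. Conditionally on the history, the unrevealed vectors are still independent and uniform.

Let $\mathcal G$ be the event that the following both hold:

- Distinct vectors satisfy $|\langle u,u'\rangle|\le\delta$.
- Each query and the output satisfy $|\langle u,y\rangle|<\delta/4$ for every $u$ that is unrevealed when that point is chosen.

There are at most $2(ML)^2$ such conditions. Each fails with probability at most $2e^{-D\delta^2/32}$. Hence $\Pr(\mathcal G)\ge3/4$.

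**Lemma 2.** *On $\mathcal G$, every simulated answer equals the true answer.*

*Proof.* Fix a query $\theta=(s,y)$, and let $\theta'=(s',y')$ be its proximal point for $H$. All pieces are $G$-Lipschitz in $y$. Thus $y'$ and $y^\circ$ are within $\eta G\le\delta/4$ of $y$. At both proximal points, every unrevealed vector has inner product less than $\delta/2$ in absolute value.

It follows that, at either point $(\tilde s,\tilde y)$, the unrevealed pieces of each chain strictly decrease with $t$ and satisfy
$$A_{jt}(\tilde s,\tilde y)\le\frac r2\|\tilde s\|^2-\frac{\|r\tilde s-q^j\|^2}{2r}+\varepsilon.\tag{4}$$
In particular, $0\le H-H^\circ\le\varepsilon$ at both points. Adding the strong convexity inequalities for the two proximal problems gives
$$\|\theta'-\theta^\circ\|^2/\eta\le(H-H^\circ)(\theta^\circ)-(H-H^\circ)(\theta')\le\varepsilon.$$

Suppose that an unrevealed piece of chain $j$ attains the maximum at $\theta'$. It must be the first unrevealed piece of that chain. By (4), $\|rs'-q^j\|\le\sqrt{2r\varepsilon}$. Since $r\eta\le1/2$,
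$$\|rs^\circ-q^j\|\le\sqrt{2r\varepsilon}+r\sqrt{\eta\varepsilon}<\tfrac52\sqrt{r\varepsilon}\le\rho/2.$$
So $q^j$ is the unique nearest target, and the simulator reveals this piece.

The enlarged maximum therefore contains every piece active at $\theta'$. It has the same value and subdifferential there as $H$. Hence it gives the same proximal point, envelope value and envelope gradient. $\square$

**Lemma 3.** *On $\mathcal G$, if $u_{jL}$ is unrevealed when the output is chosen, the output has error at least $\varepsilon/8$ for $q^j$.*

*Proof.* Let $y^j=\frac1{2\sqrt L}\sum_tu_{jt}$. On $\mathcal G$,
$$\|y^j\|^2\le\frac{1+L\delta}4,\qquad G\langle u_{jt},y^j\rangle\ge\varepsilon,\qquad G|\langle u_{it},y^j\rangle|\le\varepsilon\quad(i\ne j).$$
Since $\rho^2/(2r)>2\varepsilon$, no affine piece exceeds the paraboloid at $(q^j/r,y^j)$.

The point $(q^j/r+\eta q^j,y^j)$ lies in $\Theta$, because its first component has norm at most $3/4$ and $L\delta\le1/32$. Bound its envelope value by taking $\theta'=(q^j/r,y^j)$. This gives
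$$4\min_\Theta f_{q^j}\le V:=-\frac{\|q^j\|^2}{2r}-\frac\eta2\|q^j\|^2.$$

On the other hand, $H\ge A_{jL}$ implies $H_\eta\ge A_{jL}-\frac\eta2(\|q^j\|^2+G^2)$. At the output, therefore,
$$4f_{q^j}\ge V+\varepsilon-G\delta/4-GL\delta-\eta G^2/2\ge V+\varepsilon/2.\qquad\square$$

The first $N$ queries reveal at most $ML/4$ vectors. With probability at least $1/2$, the independently drawn target has at most $L/2$ revealed vectors in its chain. After $T\le L/4$ more queries, the last vector of that chain is still unrevealed.

By Lemmas 2 and 3, the true run has error at least $\varepsilon/8$ with probability at least $1/4$. Averaging over the vectors gives a fixed instance with expected error at least $\varepsilon/32$. Lemma 1 completes the proof. $\blacksquare$

### B PROOF OF THEOREM 2

Part (i) follows from three lemmas. Lemma 4 counts the work, Lemma 5 finds a leaf for each target, and Lemma 6 bounds the error at that leaf.

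**Lemma 4.** *Algorithm 2 performs at most $(C/\delta_0)^{K-1}$ solves, each with $O(K^2\varepsilon^{-a})$ queries.*

*Proof.* Consider a node at level $j$, and put $m=|I_j|$. The set
$$E=\{(f_k^\pi(\theta))_{k\in I_j}:\theta\in\Theta\}$$
is a possibly degenerate ellipsoid. Its semiaxes satisfy $\sum_is_i^2\le m$, because each $f_k^\pi$ has gradient of norm at most one.

The $\frac12$-neighborhood of $E$ lies in an ellipsoid with semiaxes $2s_i+1$. By comparing volumes, a maximal $1$-separated subset of $E$ has at most $\prod_i(4s_i+2)\le6^m$ points. Thus $E$ is covered by $6^m$ balls of $\ell_1$ radius $\sqrt m$.

The cubes $z+[0,b\delta_j)^m$ of the children are disjoint and have $\ell_1$ diameter at most $\sqrt{2K}$. By (2), they lie in a union of $6^m$ balls of $\ell_1$ radius $R=11(j+1)\sqrt K$. Each ball has volume $(2R)^m/m!$. The number of children is therefore at most
$$\left(\frac{C(j+1)K}{m\delta_j}\right)^m\le e^{K/(j+1)^2}\left(\frac{C(j+1)^3}{\delta_j}\right)^m.$$
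Here we used $(x/m)^m\le e^x$ with $x=K/(j+1)^2$. These bounds are at least one, so each depth of the tree has at most
$$e^{2K}\prod_{j=0}^J\left(\frac{C(j+1)^3}{\delta_j}\right)^{|I_j|}$$
nodes. There are at most $K$ depths, since empty levels are skipped.

Sum this bound over all ways to assign each index other than $k_0$ to a level or to the light set. The sum factors as
$$e^{2K}\left(1+\sum_{j=0}^J\frac{C(j+1)^32^{-j/2}}{\delta_0}\right)^{K-1}\le(C/\delta_0)^{K-1},$$
because $\delta_0\le1$.

There are $K$ choices of $k_0$. The levels determine $\mu$ outside $I_0\cup\{k_0\}$. On that set the numbers $K\mu_k$ are nonnegative integers with sum at most $2K$, which gives at most $8^K$ choices. There are at most $4^K$ pairs $(\nu,\nu')$. All these factors are absorbed in $C^{K-1}$.

Finally, each objective is convex and $4$-Lipschitz. In the smooth class, its gradient is $(4+\sqrt K)$-Lipschitz. The solver bounds give the stated cost. $\square$

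Now fix a rescaled target $q$ and its type. Let $\theta^*$ minimize $f_q$, and write $P_k=f_k(\theta^*)$ and $g_k=\nabla f_k(\theta^*)$. For $k\in I_j$, let $z_k$ be a point of $b\delta_j\mathbb Z$ nearest to
$$z_k^*=P_k-b(q_k-\mu_k)/h_j.$$
These positions do not depend on any rounding, and $|z_k-P_k|\le2b$.

The function $\phi_k(u)-q_ku$ is minimized at $u=P_k+z_k-z_k^*$, and its derivative is $(h_j/b)$-Lipschitz. Its value at $P_k$ thus exceeds its minimum by at most $h_jb\delta_j^2=\varepsilon/K$. Hence
$$\phi_k(u)-\phi_k(P_k)\ge q_k(u-P_k)-\varepsilon/K\qquad\text{for all }u.\tag{5}$$

**Lemma 5.** *For some rounding $\nu$, these positions form a leaf of its tree.*

*Proof.* Draw the coordinates of $\nu$ independently with $\mathbb E\nu=q$. For $0\le j\le J$, let
$$\sigma_j=\Big\|\sum_{k\notin I_{<j}}(\nu_k-q_k)g_k\Big\|.$$
Then $\mathbb E\sigma_j^2\le Kh_j^2/4$. Since $\sum_{j\ge0}\frac1{4(j+1)^2}<1$, Markov's inequality gives a rounding with $\sigma_j\le(j+1)\sqrt K\,h_j$ for all $j$. Fix this rounding.

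Suppose that the tree contains our positions on $I_{<j}$. By (5), convexity and the optimality of $\theta^*$, every $\theta\in\Theta$ satisfies
$$
\begin{aligned}
\Psi_j^\nu(\theta)-\Psi_j^\nu(\theta^*)&\ge-\varepsilon+\Big\langle\nabla f_q(\theta^*)+\sum_{k\notin I_{<j}}(\nu_k-q_k)g_k,\ \theta-\theta^*\Big\rangle\\
&\ge-\varepsilon-2\sigma_j.
\end{aligned}
$$
Together with (1), this gives
$$\Psi_j^\nu(\theta^*)-(\Psi_j^\nu)^\pi(\theta^*)\le2\varepsilon+2\sigma_j.$$

The left side is a sum of nonnegative linearization remainders, one for each convex term. (The nonnegativity of such remainders is also central in [5].) Keep only the terms in $I_j$, where $\nu_k\ge h_j$. Since $\varepsilon/h_j\le2\sqrt K$,
$$\sum_{k\in I_j}|P_k-f_k^\pi(\theta^*)|\le4\sqrt K+2(j+1)\sqrt K.$$
Adding $\sum_{k\in I_j}|z_k-P_k|\le2\sqrt K$ proves (2). The claim follows by induction on the levels. $\square$

**Lemma 6.** *Some model stored at this leaf has error at most $5\varepsilon$ for $q$.*

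*Proof.* We use the stability argument of [3, 18]. Draw the coordinates of $\nu'$ independently with mean $q$. Let $\Psi=\Psi_{J+1}^{\nu'}+\frac\varepsilon2\|\cdot\|^2$, and let $\hat\theta$ be the stored solution. By (5) and $\Psi(\hat\theta)\le\Psi(\theta^*)+\varepsilon/K$,
$$f_q(\hat\theta)-f_q(\theta^*)\le2\varepsilon+\sum_{k\text{ light}}(q_k-\nu_k')(f_k(\hat\theta)-P_k).\tag{6}$$

For light $k$, let $\theta^{(k)}$ be the exact minimizer of $\Psi$ with $\nu_k'$ replaced by zero. This changes an $\varepsilon$-strongly convex objective by an $h_J$-Lipschitz term. Accounting also for the solver's accuracy, we get
$$\|\hat\theta-\theta^{(k)}\|\le\sqrt{2/K}+h_J/\varepsilon\le3b.$$

The point $\theta^{(k)}$ is independent of $\nu_k'$, and $q_k-\nu_k'$ has mean zero. We may therefore replace $P_k$ by $f_k(\theta^{(k)})$ in (6) without changing the expectation. The expected sum is then at most $3Kh_Jb\le3\varepsilon$. Some rounding $\nu'$ does at least as well as the average. $\square$

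Since $\delta_0=(K\varepsilon^2)^{1/4}$ and polynomial factors in $K$ are absorbed in $C^{K-1}$, part (i) follows.

**Part (ii).** Put $\lambda=m^{-1/2}$. For every multiset $S$ of $m$ indices, solve
$$\frac1m\sum_{k\in S}f_k+\frac\lambda2\|\cdot\|^2$$
to accuracy $\lambda^3/2$, then query and store the solution. This takes $O(m^3)$ queries and gives a point within $\lambda$ of the exact minimizer.

Suppose that $S$ consists of independent draws from $q$. Replacing one draw moves the exact minimizer by at most $2/(m\lambda)=2\lambda$. Exchanging that draw with a fresh one bounds the expected difference between its $f_q$ risk and its empirical risk by $2\lambda$ [3, 18]. Its expected error is thus at most $2\lambda+\lambda/2$. Some stored point therefore has error at most $4\lambda$.

There are $\binom{K+m-1}m\le(e(1+K/m))^m$ multisets. Also $CKm^3\le(C'(1+K/m))^m$ for a universal $C'$. This proves the count, including the charge of $K$ per query. $\blacksquare$

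### C PROOF OF THEOREM 3

**Lower bound.** If $N\le e^K$, apply Theorem 1 with $M=N$ and $L=4(T+1)$.

If $N>e^K$, put $\kappa=K-1+2a$ and choose
$$M=\lceil N^{(K-1)/\kappa}\rceil,\qquad L=4\lceil\max\{T+1,N^{2a/\kappa}\}\rceil.$$
Both budget conditions of Theorem 1 hold. In either branch of its definition, $\psi_0(K,M)\ge cK^{-1/2}M^{-2/(K-1)}$, and this is at least $c\,\psi_a(K,N)$. Moreover, $L^{-1/a}\ge c\min\{(T+1)^{-1/a},N^{-2/\kappa}\}$. The lower bound follows.

**Upper bound.** Solving $f_q$ after it is announced gives error $C(T+1)^{-1/a}$. It remains to reach $C\psi_a(K,N)$ with $T=0$.

Suppose $N\le e^K$. Put $x=K/\log N\ge1$, $m_0=\log N/\log(1+x)$ and $m=\lfloor c_0m_0\rfloor$, for a small constant $c_0$. If $m=0$, then $\psi_a\ge\sqrt{c_0}$, and the origin has error at most one. Otherwise, since $t\log(C(1+K/t))$ is increasing,
$$2m\log(C(1+K/m))\le2c_0m_0\big[\log(C/c_0)+2\log(1+x)\big]\le\log N$$
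when $c_0$ is small enough. Theorem 2(ii) then gives error $4/\sqrt m\le C\psi_a(K,N)$.

Suppose $N>e^K$. Put $\varepsilon=A\psi_a(K,N)$ for a large constant $A$. If $K\varepsilon^2\le1$, Theorem 2(i) gives error $5\varepsilon$ with at most
$$N\,(C/A^2)^{(K-1)/4}K^{a/2}A^{-a}\le N$$
queries. If $K\varepsilon^2>1$, the preceding case with budget $\lfloor e^K\rfloor$ gives error $CK^{-1/2}\le C\varepsilon$. $\blacksquare$

### D PROOFS OF THE COROLLARIES

**Corollary 1.1.** Let $c_1$ be the constant of Theorem 1, and assume $\varepsilon\le\frac{c_1}2\psi_0(K,M)$. Take $T=0$ and $L=\lfloor(c_1/(2\varepsilon))^a\rfloor\ge1$. With at most $ML/4$ queries, the expected error averaged over the tasks is at least $2\varepsilon$ on some instance. $\blacksquare$

**Corollary 2.1.** For the upper bound, repeat the calculation of Appendix C with $a=0$, counting models in place of queries.

For the lower bound, take $M+1$ targets from Lemma 1, and use the smooth instance $f_k(s)=(\frac r2\|s\|^2-s_k)/3$ in $\mathbb R^K$. The error of $s$ for $q^j$ is $\|rs-q^j\|^2/(6r)$. Two targets must use the same model, so one of them has error at least $\rho^2/(24r)$. Finally, $\psi_0(K,M+1)\asymp\psi_0(K,M)$. $\blacksquare$

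**Corollary 3.1.** The upper bound is Theorem 2(i) with $\varepsilon/5$.

For the lower bound, we may assume $N\ge2$, since extra queries cannot hurt. If the constants in the hypotheses are small enough, Theorem 3 forces $\psi_a(K,N)\le C\varepsilon$. This excludes $N\le e^K$, where $\psi_a\ge cK^{-1/2}$. Hence
$$N\ge\left(\frac c{\varepsilon\sqrt K}\right)^{(K-1)/2+a}.$$
Absorbing $(c/\sqrt K)^a$ into $c^{K-1}$ gives the stated bound. $\blacksquare$
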